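# A Single-Exchange Proof of the Risk Bounds for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan, Dhillon, Ravikumar and Tewari bounded the clean risk of empirical risk minimization under class-conditional label noise. We give a short, self-contained proof of their main theorem for Lipschitz losses whose noise-corrected version has bounded range on the hypothesis class. The usual argument applies bounded differences, symmetrization and contraction in turn. Here one supermartingale replaces all three, and its drift is controlled by comparing a maximizer with an independent copy of itself. The passage to the 0-1 risk for calibrated losses is also proved in full, and the same lemmas give the bound for label-dependent costs. We make explicit a range normalization that the original proof uses tacitly, and show that it cannot be dropped.

## 1 Introduction

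Suppose each training label is flipped with a probability that depends on its class. Natarajan et al. [2013] showed that one can still learn, by minimizing an unbiased estimate of the clean loss. Their Theorem 3 bounds the excess clean risk by the Rademacher complexity of the hypothesis class, and converts this into a bound on the misclassification rate when the loss is calibrated. Their Theorem 11 is a companion result for a weighted loss.

The noise correction takes only a line of algebra. The work lies in four results that their proof imports: McDiarmid's inequality, symmetrization, the contraction inequality, and the $\psi$-transform theorem of Bartlett et al. [2006]. We assume none of these. Our contributions are as follows.

1. For a Lipschitz loss of bounded range, we exchange one centered loss term directly for one Rademacher term of the hypothesis class (Lemma 2). The proof is about as long as a single induction step of the contraction inequality.
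2. We make these exchanges inside the exponential moment bound (Lemma 3). The sample is then processed once instead of three times. No ghost sample is symmetrized, and the Rademacher complexity of the loss class never appears.
3. We pass to the 0-1 risk by integrating an affine inequality (Lemma 4). This needs no biconjugate, no inversion and no continuity theory for optimal conditional risks, and the result is at least as strong as the $\psi$-transform bound.

Two points about the original statements need care. First, both are displayed without a range parameter, although the concentration bound behind them is the one for losses of range 1. We carry the range $B$, and $B=1$ gives the original bound. Second, the final display in the proof of their Theorem 11 measures approximation error in the weighted 0-1 risk, where the weighted surrogate risk is required. Appendix B shows that the displayed inequalities are false without these amendments.

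### 1.1 Related Work

The simplest earlier proof we know is the textbook one. It combines bounded differences [McDiarmid, 1989], symmetrization [Giné and Zinn, 1984] and contraction [Ledoux and Talagrand, 1991; Meir and Zhang, 2003]. See Bartlett and Mendelson [2002] and Shalev-Shwartz and Ben-David [2014, Chapter 26].

Our argument borrows from several places.

- Writing a risk as the loss of an independent copy is the replace-one identity of stability theory [Bousquet and Elisseeff, 2002].
- Assigning two functions to the two values of a sign is the device behind proofs of contraction [Meir and Zhang, 2003; Maurer, 2016].
- A potential made of past losses and future Rademacher terms is the random playout of online learning [Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012]. This is the closest earlier work, and our potential is a centered form of the one in Wu et al. [2024]. Those papers use it to construct online predictors.
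- The exponential moment step is due to Hoeffding [1963] and Azuma [1967].

What we contribute is the combination that lets one exchange inequality carry the whole batch bound.

The conclusion of Lemma 4 is known [Zhang, 2004; Bartlett et al., 2006; Scott, 2012], as is the idea of making calibration uniform by compactness [Steinwart, 2007; Scott, 2012]. We only shorten the proof. Both learning methods, and the identities relating noisy and clean risks, are due to Natarajan et al. [2013].

Section 2 fixes notation. Sections 3 and 4 treat the two methods. All proofs are in Appendix A.

## 2 Problem Setup and Background

Let $(X,Y)\sim D$ take values in $\mathcal X\times\{\pm1\}$, and put $\eta(x)=P(Y=1\mid X=x)$. Given $(X,Y)$, the noisy label $\tilde Y$ is $-Y$ with probability $\rho_Y$ and $Y$ otherwise. Assume
$$\kappa:=1-\rho_{+1}-\rho_{-1}>0 .$$
The learner sees independent copies $Z_1,\dots,Z_n$ of $Z=(X,\tilde Y)$, whose law is $D_\rho$. Write $R_D(f)=P(\operatorname{sign}f(X)\ne Y)$, and let $R^*$ be its minimum over measurable $f:\mathcal X\to\mathbb R$.

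For a loss $m:\mathbb R\times\{\pm1\}\to\mathbb R$ and a distribution $Q$, put
$$m_f(x,y)=m(f(x),y),\qquad R_{m,Q}(f)=\mathbb E_Q\,m_f,\qquad \widehat R_m(f)=\frac1n\sum_{i=1}^n m_f(Z_i).$$
Let $R^*_{m,Q}$ be the infimum of $R_{m,Q}$ over all measurable $f$. Lipschitz conditions refer to the first argument of a loss. For $B>0$, we say that $m$ has *span $B$* on a class $\mathcal F$ if
$$|m_f(z)-m_f(z')|\le B\quad\text{for all } f\in\mathcal F \text{ and all } z,z'.$$
With independent uniform signs $\epsilon_i$, the Rademacher complexity of $\mathcal F$ is
$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(X_i).$$

We use the customary conventions. The minimizers over $\mathcal F$ named below exist. For measurability, $\mathcal F$ has a countable subclass such that each member of $\mathcal F$ is the pointwise limit of a sequence from it. We take $\mathfrak R(\mathcal F)$ to be finite, since otherwise there is nothing to prove. This makes each $f(X)$ integrable. Throughout, $\delta\in(0,1)$.

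For a nonnegative loss $m$, a threshold $\alpha\in(0,1)$ and $p\in[0,1]$, define
$$C(p,t)=p\,m(t,1)+(1-p)\,m(t,-1),\qquad H(p)=\inf_tC(p,t),$$
$$\Delta(p,t)=C(p,t)-H(p),\qquad d_\alpha(p,t)=|p-\alpha|\,1_{\{t(p-\alpha)\le0\}}.$$
Following Scott [2012], a nonnegative loss is *$\alpha$-calibrated* if
$$\inf_{t:\,t(p-\alpha)\le0}C(p,t)>H(p)\quad\text{for every }p\ne\alpha .$$
It is *classification-calibrated* if this holds for $\alpha=1/2$. Disagreeing with the Bayes rule at $x$ costs $|2\eta(x)-1|$, so
$$R_D(f)-R^*\le 2\,\mathbb E\,d_{1/2}(\eta(X),f(X)).\tag{1}$$

## 3 Method of Unbiased Estimators

Given a loss $\ell$, the method uses
$$\tilde\ell(t,y)=\frac{(1-\rho_{-y})\,\ell(t,y)-\rho_y\,\ell(t,-y)}{\kappa},\qquad \hat f\in\operatorname*{argmin}_{f\in\mathcal F}\widehat R_{\tilde\ell}(f).$$
The first lemma records all that we need about the noise.

**Lemma 1.** *We have $\mathbb E[\tilde\ell(t,\tilde Y)\mid X,Y]=\ell(t,Y)$ for all $t$. Let $c_\rho=(1+|\rho_{+1}-\rho_{-1}|)/\kappa\le2/\kappa$. If $\ell$ is $L$-Lipschitz, then $\tilde\ell$ is $c_\rho L$-Lipschitz. If $\ell$ has span $M$ on $\mathcal F$, then $\tilde\ell$ has span $c_\rho M$.*

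The next lemma is the key step. It concerns a single observation.

**Lemma 2 (Exchange).** *Let $\mathcal F$ be finite, and let $m$ be $K$-Lipschitz with finite span on $\mathcal F$. Write $R=R_{m,D_\rho}$, and let $\epsilon$ be a uniform sign independent of $Z$. For every $\Phi:\mathcal F\to\mathbb R$,*
$$\mathbb E\max_{f\in\mathcal F}\big\{\Phi(f)+R(f)-m_f(Z)\big\}\le\mathbb E\max_{f\in\mathcal F}\big\{\Phi(f)+2K\epsilon f(X)\big\}.$$

Since $\Phi$ is arbitrary, it can hold the other $n-1$ terms of a sum. Replacing Rademacher terms by observations, one at a time, therefore gives a supermartingale. It starts at the complexity term and ends at the deviation we want to bound.

**Lemma 3.** *Let $m$ be $K$-Lipschitz with span $B$ on $\mathcal F$. Write $R=R_{m,D_\rho}$ and fix $f^*\in\mathcal F$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)-R(f^*)\le\widehat R_m(f)-\widehat R_m(f^*)+2K\,\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}} .$$

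To reach the 0-1 risk, we take the best affine bound on $d_\alpha$ in terms of $\Delta$. For $u\ge0$, let
$$\zeta_{m,\alpha}(u)=\inf\big\{a+bu:\ a,b\ge0,\ \ d_\alpha\le a+b\Delta\text{ on }[0,1]\times\mathbb R\big\}.$$
This function is concave and nondecreasing, and does not depend on the distribution.

**Lemma 4.** *Let $m$ be continuous and $\alpha$-calibrated. Then $\zeta_{m,\alpha}(u)\to0=\zeta_{m,\alpha}(0)$ as $u\downarrow0$. For every distribution $Q$, with $p(x)=Q(Y=1\mid X=x)$, and every $f$ of finite risk,*
$$\mathbb E_Q\,d_\alpha(p(X),f(X))\le\zeta_{m,\alpha}\big(R_{m,Q}(f)-R^*_{m,Q}\big).$$

**Theorem 5 (Main Result).** *Let $\ell$ be $L$-Lipschitz, and let $L_\rho\le c_\rho L$ be the Lipschitz constant of $\tilde\ell$. Suppose $\tilde\ell$ has span $B$ on $\mathcal F$. With probability at least $1-\delta$,*
$$R_{\ell,D}(\hat f)\le\min_{f\in\mathcal F}R_{\ell,D}(f)+2L_\rho\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}} .$$
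*If $\ell$ is also classification-calibrated, then on the same event*
$$R_D(\hat f)-R^*\le\zeta_\ell\left(\min_{f\in\mathcal F}R_{\ell,D}(f)-R^*_{\ell,D}+2L_\rho\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}}\right).$$
*Here $\zeta_\ell=2\zeta_{\ell,1/2}$ is nondecreasing and continuous at $0$, with $\zeta_\ell(0)=0$.*

The loss need not be convex or a margin loss. At $B=1$ this is Theorem 3 of Natarajan et al. [2013], with $2L_\rho$ in place of $4L_\rho$. That saving is the standard benefit of comparing with a fixed $f^*$, and we do not claim it as new.

**Remark.** The original proof takes $\zeta_\ell$ to be the inverse of the $\psi$-transform, and nothing is lost by our choice. Let $\xi:[0,\infty)\to[0,\infty)$ be any concave nondecreasing function with $d_\alpha\le\xi(\Delta)$. A supporting line of $\xi$ at $u>0$ is one of the lines in the definition of $\zeta_{m,\alpha}$, so $\zeta_{m,\alpha}(u)\le\xi(u)$. The transform of Bartlett et al. [2006] is convex and satisfies $\psi_\ell(2d_{1/2})\le\Delta$ by construction. Taking $\xi=\psi_\ell^{-1}/2$, extended as a constant past its domain, gives $\zeta_\ell\le\psi_\ell^{-1}$. In the same way, $\zeta_{m,\alpha}$ is at most the inverse of the transform of Scott [2012].

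## 4 Method of Label-Dependent Costs

The second method weights a margin loss $\phi$ according to the observed label. Put
$$\alpha=\frac{1-\rho_{+1}+\rho_{-1}}2,\qquad A_\rho=\frac\kappa2,$$
$$\ell_\alpha(t,1)=(1-\alpha)\phi(t),\qquad\ell_\alpha(t,-1)=\alpha\phi(-t),$$
and let $\hat f_\alpha$ minimize $\widehat R_{\ell_\alpha}$ over $\mathcal F$. No further lemma is needed.

**Theorem 6.** *Let $\phi:\mathbb R\to[0,\infty)$ be convex, $L$-Lipschitz and differentiable at $0$, with $\phi'(0)<0$. Suppose $\ell_\alpha$ has span $B$ on $\mathcal F$. Then $\ell_\alpha$ is $\alpha$-calibrated, and with probability at least $1-\delta$,*
$$R_D(\hat f_\alpha)-R^*\le A_\rho^{-1}\,\zeta_{\ell_\alpha,\alpha}\left(\min_{f\in\mathcal F}R_{\ell_\alpha,D_\rho}(f)-R^*_{\ell_\alpha,D_\rho}+2L\,\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}}\right).$$

This gives Theorem 11 of Natarajan et al. [2013], with the two amendments described in Section 1.

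## 5 Conclusions

For Lipschitz losses of bounded span, both noisy-label risk bounds follow from one exchange inequality, one supermartingale and one compactness argument. Lemmas 2 and 3 use nothing about the noise model or the labels being binary. They therefore also prove the ordinary Rademacher excess risk bound for such losses.

## A Proofs

*Proof of Lemma 1.* In $(1-\rho_y)\tilde\ell(t,y)+\rho_y\tilde\ell(t,-y)$, the terms in $\ell(t,-y)$ cancel, and $\ell(t,y)$ has coefficient $[(1-\rho_y)(1-\rho_{-y})-\rho_y\rho_{-y}]/\kappa=1$. The two coefficients defining $\tilde\ell$ have absolute values summing to at most $c_\rho$, which gives the Lipschitz bound. The coefficients themselves sum to $1$, so if $\ell_f$ stays within $M/2$ of a constant, then $\tilde\ell_f$ stays within $c_\rho M/2$ of it. $\square$

*Proof of Lemma 2.* Let $g$ be the maximizer on the left, with ties broken in a fixed order. Let $g'$ be a copy of $g$ independent of $Z$. Then $\mathbb E\,\Phi(g)=\mathbb E\,\Phi(g')$ and $\mathbb E\,R(g)=\mathbb E\,R(g')=\mathbb E\,m_{g'}(Z)$. So the left side equals
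$$\mathbb E\Big[\frac{\Phi(g)+\Phi(g')}2+m_{g'}(Z)-m_g(Z)\Big]\le\mathbb E\Big[\frac{\Phi(g)+\Phi(g')}2+K\,|g'(X)-g(X)|\Big].$$
Rename the pair $g,g'$ as $g_+,g_-$ so that $g_+(X)\ge g_-(X)$. The last integrand is
$$\tfrac12\big\{\Phi(g_+)+2Kg_+(X)\big\}+\tfrac12\big\{\Phi(g_-)-2Kg_-(X)\big\}\le\mathbb E_\epsilon\max_{f\in\mathcal F}\big\{\Phi(f)+2K\epsilon f(X)\big\}.\qquad\square$$

*Proof of Lemma 3.* Put
$$h_f=(R(f)-m_f)-(R(f^*)-m_{f^*}),\qquad s=B\sqrt{2n\log(1/\delta)}.$$
We must show that
$$P\Big(\sup_{f\in\mathcal F}\sum_{i=1}^nh_f(Z_i)>2Kn\,\mathfrak R(\mathcal F)+s\Big)\le\delta.\tag{2}$$

First let $\mathcal F$ be finite. For $0\le k\le n$, define
$$V_k=\mathbb E\Big[\max_{f\in\mathcal F}\Big\{\sum_{i\le k}h_f(Z_i)+2K\sum_{i>k}\epsilon_if(X_i)\Big\}\ \Big|\ Z_{1:k}\Big].$$
Then $V_0=2Kn\,\mathfrak R(\mathcal F)$, and $V_n$ is the supremum in (2).

Fix all variables with index other than $k$, and collect their terms in $\Phi(f)$. The $f^*$ part of $h_f(Z_k)$ has mean zero and does not depend on $f$, so it drops out of the expected maximum. Applying Lemma 2 and then averaging over the variables with index above $k$ gives
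$$\mathbb E[V_k\mid Z_{1:k-1}]\le V_{k-1}.$$
Moreover, changing $Z_k$ moves every $h_f(Z_k)$ by at most $2B$, and hence moves $V_k$ by at most $2B$.

If $W$ lies in an interval of length $2B$, then $\log\mathbb Ee^{\lambda W}\le\lambda\,\mathbb EW+\lambda^2B^2/2$. This is Hoeffding's lemma: the second derivative of the left side is the variance of $W$ under a tilted law, and so is at most $B^2$. Thus, for $\lambda>0$,
$$\mathbb E[e^{\lambda V_k}\mid Z_{1:k-1}]\le e^{\lambda V_{k-1}+\lambda^2B^2/2}.$$
Iterate this and apply Markov's inequality with $\lambda=s/(nB^2)$:
$$P(V_n>V_0+s)\le e^{-\lambda s+n\lambda^2B^2/2}=e^{-s^2/(2nB^2)}=\delta .$$

For general $\mathcal F$, add $f^*$ to the countable subclass and exhaust it by increasing finite sets containing $f^*$. Each has complexity at most $\mathfrak R(\mathcal F)$. Restricting the supremum in (2) to these sets therefore gives increasing events of probability at most $\delta$, and their union also has probability at most $\delta$. Adding pointwise limits does not change the supremum, by continuity of $m$ and bounded convergence. $\square$

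*Proof of Lemma 4.* For the first assertion, it suffices to show that for every $a>0$ there is a $b\ge0$ with $d_\alpha\le a+b\Delta$.

If not, choose $(p_k,t_k)$ with $d_\alpha(p_k,t_k)>a+k\Delta(p_k,t_k)$. Then $|p_k-\alpha|>a$, $t_k(p_k-\alpha)\le0$ and $\Delta(p_k,t_k)<1/k$. Pass to a subsequence with $p_k\to p\ne\alpha$, and fix $r\in(0,1)$. For large $k$ we have $t_k(p-\alpha)\le0$, $p_k\ge rp$ and $1-p_k\ge r(1-p)$. Since $m\ge0$, for every $t'\in\mathbb R$,
$$r\inf_{t(p-\alpha)\le0}C(p,t)\le r\,C(p,t_k)\le C(p_k,t_k)\le C(p_k,t')+\frac1k\ \longrightarrow\ C(p,t').$$
Letting $r\uparrow1$ and taking the infimum over $t'$ contradicts calibration at $p$.

For the second assertion, integrate each inequality $d_\alpha\le a+b\Delta$ at $(p(X),f(X))$ and take the infimum over $(a,b)$. This gives
$$\mathbb E_Q\,d_\alpha(p(X),f(X))\le\zeta_{m,\alpha}\big(R_{m,Q}(f)-\mathbb E_QH(p(X))\big).$$
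It remains to check that $R^*_{m,Q}\le\mathbb E_QH(p(X))$. Given $\gamma>0$, let $g(x)$ be the first rational $t$, in a fixed enumeration, with $C(p(x),t)<H(p(x))+\gamma$. By continuity of $m$, this is well defined and measurable. Its risk is at most $\mathbb E_QH(p(X))+\gamma$. $\square$

*Proof of Theorem 5.* By Lemma 1, $R_{\tilde\ell,D_\rho}=R_{\ell,D}$ on $\mathcal F$. Let $f^*$ minimize this risk over $\mathcal F$. Apply Lemma 3 with $m=\tilde\ell$, and use $\widehat R_{\tilde\ell}(\hat f)\le\widehat R_{\tilde\ell}(f^*)$, to get the first bound. By (1) and Lemma 4,
$$R_D(\hat f)-R^*\le\zeta_\ell\big(R_{\ell,D}(\hat f)-R^*_{\ell,D}\big).$$
The second bound follows because $\zeta_\ell$ is nondecreasing. $\square$

*Proof of Theorem 6.* For $m=\ell_\alpha$, the function $C(p,\cdot)$ is convex with derivative $(p-\alpha)\phi'(0)$ at $0$. If $p\ne\alpha$ and $t(p-\alpha)\le0$, then
$$C(p,t)\ge C(p,0)+t(p-\alpha)\phi'(0)\ge C(p,0)>H(p).$$
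The last step holds because the derivative at $0$ is nonzero. So $\ell_\alpha$ is $\alpha$-calibrated.

Next, $\tilde\eta(x):=P(\tilde Y=1\mid X=x)=\kappa\eta(x)+\rho_{-1}$, so $\tilde\eta-\alpha=\kappa(\eta-\frac12)$. Hence $d_\alpha(\tilde\eta,t)=\kappa\,d_{1/2}(\eta,t)$. By (1) and Lemma 4 with $Q=D_\rho$, every $f\in\mathcal F$ satisfies
$$R_D(f)-R^*\le A_\rho^{-1}\,\zeta_{\ell_\alpha,\alpha}\big(R_{\ell_\alpha,D_\rho}(f)-R^*_{\ell_\alpha,D_\rho}\big).$$
Take $f=\hat f_\alpha$, and apply Lemma 3 to the $L$-Lipschitz loss $\ell_\alpha$, with $f^*$ minimizing $R_{\ell_\alpha,D_\rho}$ over $\mathcal F$. $\square$

## B Necessity of the amendments

In both examples $\mathcal X$ is a single point, so predictors are real numbers.

### B.1 The range parameter

The original bound can fail without $B$, even when $\ell$ takes values in $[0,1]$. Let $Y=1$ always, and take
$$\rho_{\pm1}=\tfrac14,\qquad\mathcal F=\{-1,1\},\qquad\ell(t,y)=\min\{1,\max\{0,(1-yt)/2\}\}.$$
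Then $\tilde\ell=2\ell-\frac12$, so $L_\rho=1$ and the span is $2$. Also $\mathfrak R(\mathcal F)\le n^{-1/2}$.

For $n=2j+1$, the predictor $\hat f$ is the majority label, and its excess $\ell$-risk is $1$ when most labels are flipped. This has probability at least
$$\binom n{j+1}\frac{3^j}{4^n}\ge\frac{2^n}{n+1}\cdot\frac{3^j}{4^n}=\frac{(3/4)^j}{2(n+1)} .$$
Since $\frac12\log\frac43<\frac14$, this exceeds $\delta=e^{-n/4}$ for large $n$. But for that $\delta$ and large $n$,
$$4L_\rho\mathfrak R(\mathcal F)+2\sqrt{\frac{\log(1/\delta)}{2n}}\le\frac4{\sqrt n}+\frac1{\sqrt2}<1 .$$

### B.2 The approximation term

Take no noise, $\eta=2/3$, $\phi(t)=\frac13\max\{0,1-t\}$ and $\mathcal F=\{-1,5\}$. Then $\alpha=1/2$, and $\ell_\alpha$ has span $1$. The surrogate risks of $-1$ and $5$ are $2/9$ and $1/3$. So with probability tending to one, $\hat f_\alpha=-1$ and $R_D(\hat f_\alpha)-R^*=1/3$.

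However, $5$ is a Bayes classifier, so the approximation error of $\mathcal F$ in the weighted 0-1 risk is zero. With that term inside $\psi_{\ell_\alpha}^{-1}$, the bound would tend to zero for fixed $\delta$. The weighted 0-1 risk therefore cannot replace the surrogate risk in Theorem 6.
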